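# Optimal local bandwidths and the reach of tail estimation in deconvolution with normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study density estimation from data contaminated by normal errors of known variance $\sigma^2$, at points that may move into the tails as the sample size $n$ grows. We assume that the log-density has second derivative bounded by $L$, and that its tails agree to first order with those of a reference log-density satisfying a curvature condition. We show that the optimal local bandwidth $h_n(x)$ is determined by the free boundary of a planar obstacle problem. Wherever $h_n(x)$ is of order $(\log n)^{-1/2}$, the minimax relative error is asymptotic to $\pi^2Lh_n(x)^2/8$. We construct a local bandwidth selector that attains this error, given an envelope for the tails. When the curvature of the reference has a limit in each tail, the envelope can be estimated at an arbitrarily small loss.

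If the two limits equal $\lambda\ge0$, the problem can be solved explicitly. With $\mu=1/(1+\sigma^2\lambda)$,
$$h_n(x)^2\sim\frac{\sigma^2\mu(1+\mu)}{2\log\{n^{\rho}f_X(x)\}},\qquad \rho=\frac{\sqrt{1-\mu^2}}{\operatorname{arcosh}(1/\mu)},$$
wherever $f_X(x)\ge n^{-\rho+\epsilon}$ for a fixed $\epsilon>0$, with $\rho=1$ if $\lambda=0$. In this case, density values of size $n^{-\alpha}$ can be estimated with uniformly vanishing relative error if $\alpha<\rho$, and by no method if $\alpha>\rho$. For $\lambda>0$ the threshold under Laplace errors is $1/2$, which is smaller than $\rho$ whenever $\sigma^2\lambda\le2.46$.

**Keywords:** data-driven bandwidth; exact minimax constant; measurement errors; obstacle problem; relative error; supersmooth errors; tail probability.

## 1 Introduction

In density deconvolution we observe $W=X+U$, where $U$ is a measurement error, and we wish to recover the density $f_X$ of $X$. The usual tool is the kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990). Achilleos and Delaigle (2012) proposed letting its bandwidth depend on the point $x$, and found large gains in simulations with both Laplace and normal errors. Their variance calculations cover only ordinary smooth errors, and they point to the lack of an explicit optimal bandwidth as a major difficulty.

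For normal errors the usual theory says little about how the bandwidth should vary. At a fixed point, the first order fluctuations of the kernel estimator depend neither on $x$ nor on $f_X$ (van Es and Uh, 2005). Yet the attainable resolution must deteriorate where data are sparse, and far enough into the tails it must be impossible to estimate $f_X(x)$ with small relative error. We determine how the resolution depends on $x$ and where estimation breaks down.

Logarithmic minimax rates for normal errors go back to Carroll and Hall (1988) and Fan (1991). Exact constants were obtained by Efromovich (1997) and Butucea and Tsybakov (2008). These results concern absolute error and are attained with a global bandwidth. Information on the tails is known to matter: see Meister (2007) for compact supports, and Wager (2015) for perturbations of size $n^{-1/2}$ of a normal density under a global loss. Work on extremes under measurement error treats finite endpoints (Goldenshluger and Tsybakov, 2004), errors that shrink to zero (Morozov, 2023), or a parametric tail (Yue et al., 2026). We do not know of an earlier determination of the optimal bandwidth as a function of $x$, or of the range over which relative error can tend to zero.

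Our main result, Theorem 1, expresses both through one obstacle problem. It applies to classes of densities with a smooth logarithm, and it allows heavy, exponential, normal and unequal tails. Its lower bounds hold for all estimators.

Several of our tools are borrowed. Bounding a functional over all distributions compatible with the data is the approach of Donoho (1988) and Ignatiadis and Wager (2022). Our local tilting resembles local log-linear fitting (Loader, 1996). The kernel and the constant $\pi^2/8$ come from the theory of Favard, Akhiezer and Krein (see Achieser, 1956). Subharmonic envelopes and $\bar\partial$ corrections are standard in the study of Bergman kernels (Berman, 2009; Ameur et al., 2010).

Section 2 introduces the model and the estimators. Section 3 defines the optimal bandwidth and the selector, and section 4 gives explicit formulae and their consequences for the tails. We conclude in section 5. The proofs are in the appendix.

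## 2 Model and estimators

We observe independent copies $W_1,\ldots,W_n$ of
$$W=X+U,\qquad U\sim N(0,\sigma^2),\qquad X\text{ and }U\text{ independent},$$
where $\sigma$ is known. We choose the scale so that $\sigma=1$, except in formulae that display $\sigma$, and we put $N=\log n$. Write $f=f_X$, and let $F$ be the distribution of $X$. For any distribution $G$, let
$$g_G(a)=\int f_U(a-y)\,dG(y),\qquad \nu_G(I)=\int_Ig_G(a)\,da .$$

The tails of $f$ are described by a reference density $f_0=e^{-q}$.

**Condition A:**

(A1) $q$ is twice continuously differentiable, $-1<m\le q''\le M$, and $L>L_0:=\sup|q''|$;

(A2) $\omega:[0,\infty)\to[1,\infty)$ is nondecreasing, and $\omega(s)=o(s)$ as $s\to\infty$.

Let $\mathcal F$ be the class of densities $f=e^{-Q}$ such that
$$Q'\text{ is Lipschitz with constant }L,\qquad |Q-q|\le\omega(|q|).$$
Thus $q$ fixes only the leading term of $\log f$ in the tails. Some of our results use one more assumption.

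**Condition B:** $q''(x)\to\lambda_\pm\ge0$ as $x\to\pm\infty$.

Every finite normal mixture belongs to such a class, with $1/\lambda_\pm$ equal to the largest component variance. This covers five of the eight densities simulated by Achilleos and Delaigle (2012). Student and logistic densities correspond to $\lambda_\pm=0$, and skew normal densities to $\lambda_+\neq\lambda_-$.

We measure performance by the minimax relative error
$$R_n(x)=\inf_{\tilde f}\ \sup_{f\in\mathcal F}\ \mathrm E\min\big\{1,|\tilde f(x)/f(x)-1|\big\},$$
where the infimum is over all estimators.

**Remark 1.** *At a single density, the bandwidth that minimises mean squared error may exploit an accidental cancellation of the bias; see Remark 1 of Achilleos and Delaigle (2012). Taking the worst case over $\mathcal F$ removes this effect.*

Our estimators apply a kernel to distributions that fit the data. Let $\mathcal I_n$ be the set of intervals $(j/n,k/n]$ with integers $j<k$, and let $\hat\nu(I)$ be the proportion of observations in $I$. Given an envelope function $\mathcal E$, to be specified in section 3.2, let $\mathcal C_n$ be the set of distributions $G$ such that
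$$|\nu_G(I)^{1/2}-\hat\nu(I)^{1/2}|\le Nn^{-1/2}\ \text{ for all }I\in\mathcal I_n,\qquad g_G\le\mathcal E.\tag{2.1}$$

Let $K$ be the kernel with Fourier transform
$$\phi_K(t)=\frac{(\pi t/2)^2\cos(\pi t/2)}{\sin^2(\pi t/2)}\,1\{|t|\le1\},$$
and put $K_h=h^{-1}K(\cdot/h)$. Fix an even, infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $r=N^{-1/8}$ and $\chi_r=\chi(\cdot/r)$.

Choose any $\hat G\in\mathcal C_n$, and estimate the slope of $\log f$ at $x$ by
$$\hat b(x)=\operatorname{argmin}_b\int\chi_r(y-x)e^{-b(y-x)}\,d\hat G(y).$$
Each $G\in\mathcal C_n$ and each bandwidth $h$ then give an estimate of $f(x)$,
$$S(G;x,h)=\int K_h(y-x)\,\chi_r(y-x)\,e^{-\hat b(x)(y-x)}\,dG(y).\tag{2.2}$$

## 3 Local bandwidth selection

### 3.1 The optimal local bandwidth

We write complex numbers as $z=a+it$. Put $g_0=f_0*f_U$ and
$$P=-\log g_0,\qquad \Phi(z)=t^2/2-P(a),\qquad \psi(a)=\{N-P(a)\}_+/2,\qquad w_x=x+q'(x).$$

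To motivate the construction, consider two distributions that the data cannot distinguish. The difference $D$ of their convolutions with $f_U$ is an entire function. Up to normalisation, $D(w_x+it)$ measures how much they differ near $x$ at frequency $t$. Their tails give roughly $|D|\le e^\Phi$ in the whole plane. The data give the better bound $|D|\le e^{\Phi-\psi}$ on the real axis. Since $\log|D|$ is subharmonic, this gain spreads into a region around the axis.

Call $v:\mathbb C\to[0,\infty]$ *admissible* if $\Phi-v$ is subharmonic and $v\ge\psi$ on $\mathbb R$. Define
$$V_n=\inf\{v:v\text{ admissible}\},\qquad H_n(a)=\inf\{t\ge0:V_n(a+it)=0\}.$$
Thus $V_n$ solves an obstacle problem, and $H_n$ is the height of its free boundary. The local cutoff frequency and the local bandwidth are
$$T_n(x)=H_n(w_x),\qquad h_n(x)=1/T_n(x).\tag{3.1}$$
For $\gamma>0$, let
$$\mathcal A_n(\gamma)=\{x:T_n(x)\ge\gamma\sqrt N\},\qquad \mathcal B_n(\gamma)=\{x:H_n(a)=0\text{ whenever }|a-w_x|\le\gamma\sqrt N\}.$$

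**Theorem 1.** *Assume Condition A and fix $\gamma>0$.*

*(i) Uniformly in $x\in\mathcal A_n(\gamma)$,*
$$R_n(x)=\frac{\pi^2}{8}\,L\,h_n(x)^2\,\{1+o(1)\}.$$

*(ii) There is $c>0$ such that, for large $n$, $R_n(x)\ge c$ for all $x\in\mathcal B_n(\gamma)$.*

The theorem rests on three lemmas. The first describes the obstacle problem.

Under $f_0$ we have $\Delta\Phi=1-P''(a)=\operatorname{var}(X\mid W=a)$. By the Cramér–Rao inequality and the inequality of Brascamp and Lieb (1976), this variance lies between $\mu_0=1/(1+M)$ and $\mu_1=1/(1+m)$. Hence $P$ belongs to the set $\mathcal P$ of nonnegative functions with Lipschitz derivative and $\mu_0\le1-P''\le\mu_1$.

The definitions above make sense for any $P\in\mathcal P$ and any $N>0$. Replacing $P$ by $P(a_0+\cdot\sqrt N)/N$, which is again in $\mathcal P$, reduces the problem to $N=1$. The new solution is $V_n(a_0+\cdot\sqrt N)/N$. When $N=1$ we write $V$ and $H$. Put $t_0=\mu_0^{-1/2}$ and $d=\pi/(3t_0)$.

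**Lemma 1.** *Let $N=1$ and $P\in\mathcal P$. The constants below do not depend on $P$.*

*(a) $V$ is admissible, $H$ is continuous, $H\le t_0$, and $\{V>0\}=\{|t|<H(a)\}$. For real $a'$ we have $V(z)\ge\psi(a')-C|z-a'|^{1/2}$. If $P\ge1$ on $[a'-t_0,a'+t_0]$, then $H(a')=0$.*

*(b) Let $u$ be subharmonic, with $u\le\Phi+\delta$ on the strip $|a|\le R$ and $u\le\Phi-\psi+\delta$ on $[-R,R]$. Then, on that strip,*
$$u\le\Phi-V+\delta+\cosh(da)/\cosh(dR).$$

*(c) Let $P_j\to P$ locally uniformly in $\mathcal P$, and let $a_j\to a$. Then $V_j\to V$ locally uniformly and $H_j(a_j)\to H(a)$. If also $P(a)>1$ and $V$ vanishes near $a$, then $H_j(a_j)=0$ for large $j$.*

*(d) For $\gamma,\eta>0$ there is $c>0$ with the following property. If $H(0)\ge\gamma$ and $|a|\le c$, then $V(a+it)\ge c$ for $|t|\le(1-\eta)H(0)$, and $V(a+it)=0$ for $|t|\ge(1+\eta)H(0)$.*

By part (a), for small $\gamma$ the set $\mathcal A_n(\gamma)$ eventually contains any fixed bounded interval.

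The second lemma says that frequencies below $T_n(x)$ are determined by the data near $x$.

**Lemma 2.** *Assume Condition A, and fix $\gamma>0$ and $0<\eta<1/4$. There are $R\ge t_0$ and $\delta>0$ for which the following holds. Let $f\in\mathcal F$ and $x\in\mathcal A_n(\gamma)$, and let $G$ be a distribution with*
$$|\nu_G(I)^{1/2}-\nu_F(I)^{1/2}|\le2Nn^{-1/2}\quad\text{for }I\in\mathcal I_n,\tag{3.2}$$
$$g_G(a)\le n^\delta g_0(a)\quad\text{for }|a-w_x|\le R\sqrt N.\tag{3.3}$$
*Let $|b+Q'(x)|\le1$. Let $k(s)=s$, or let $k=K_h$ with $h\ge h_n(x)/(1-3\eta)$. Then, uniformly in all these choices,*
$$\int k(y-x)\chi_r(y-x)e^{-b(y-x)}\,d(G-F)(y)=f(x)\,O(N^{-2}).$$

The third lemma says that a local oscillation at a higher frequency becomes undetectable after a very small correction.

**Lemma 3.** *Assume Condition A, and fix $A>L$ and $\gamma>0$. There are $c,C>0$ for which the following holds for large $n$. Let $x\in\mathbb R$ and $|\tau|\le N$, and suppose that $V_n=0$ on the closed disc with centre $w_x-i\tau$ and radius $\gamma\sqrt N$. Put*
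$$e_x(s)=\exp\{q(x+s)-q(x)-q'(x)s-As^2/2\}.$$
*Then there is a function $p(x+s)=e_x(s)e^{i\tau s}+p_1(s)$, with $|p_1|+|p_1'|+|p_1''|\le n^{-c}$ on $\mathbb R$, such that*
$$\int|(pf_0)*f_U|^2/g_0\le C/n.$$
*If $|\tau|>\gamma\sqrt N$, the right side can be replaced by $n^{-1-c}$.*

### 3.2 A data-driven selector

Lemma 2 suggests a rule that does not require solving the obstacle problem: take the smallest bandwidth at which all distributions compatible with the data give nearly the same estimate.

Let $S^-(x,h)$ and $S^+(x,h)$ be the infimum and the supremum of (2.2) over $G\in\mathcal C_n$. Both are values of linear programmes in $G$. Define
$$\hat h(x)=\min\big\{h\in N^{-1}\mathbb N:\ 0<S^+(x,h)\le(1+h^3)S^-(x,h)\big\},\qquad \hat f(x)=S^-\{x,\hat h(x)\}.$$
If any step is undefined, put $\hat f(x)=0$.

When the class is known, we use the envelope $\mathcal E_{\mathcal F}=\sup_{f\in\mathcal F}f*f_U$. Otherwise we fix $\epsilon>0$, put $\bar W_\pm=\max\{1,\lceil\max_i(\pm W_i)\rceil\}$ and $\hat\ell_\pm=2N/\bar W_\pm^2$, and use
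$$\hat{\mathcal E}_\epsilon(a)=n^\epsilon\exp\{-(\hat\ell_\pm-\epsilon)_+\,a^2/2\}\quad\text{for }\pm a\ge0.$$
In both cases $\mathcal C_n$ depends on the data through a countably valued statistic. We choose $\hat G$ as a function of that statistic, so that all these quantities are measurable.

**Theorem 2.** *Assume Condition A and fix $\gamma,\eta>0$.*

*(i) Let $\mathcal E=\mathcal E_{\mathcal F}$. For some $c>0$, with probability $1-O(n^{-c})$ uniformly in $f\in\mathcal F$, we have simultaneously for all $x\in\mathcal A_n(\gamma)$*
$$\hat h(x)\le(1+\eta)h_n(x),\qquad \Big|\frac{\hat f(x)}{f(x)}-1\Big|\le(1+\eta)\frac{\pi^2}8Lh_n(x)^2.$$

*(ii) Assume also Condition B. There is $\epsilon_0=\epsilon_0(\mathcal F,\gamma,\eta)>0$ such that the same conclusion holds with $\mathcal E=\hat{\mathcal E}_\epsilon$, for each fixed $\epsilon\in(0,\epsilon_0]$.*

The procedure in (ii) uses only the data, $\sigma$ and $\epsilon$. It does not use $L$, $q$ or $\omega$, although how small $\epsilon$ must be depends on them.

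## 4 Explicit bandwidths and estimation in the tails

### 4.1 Tails of equal curvature

Suppose that $\lambda_+=\lambda_-=\lambda$, and define
$$\mu=\frac1{1+\sigma^2\lambda},\qquad\kappa=\frac2{\mu(1+\mu)},\qquad\rho=\frac{\sqrt{1-\mu^2}}{\operatorname{arcosh}(1/\mu)},$$
with $\rho=1$ when $\lambda=0$. If $X$ is normal, $\sigma^2\lambda$ is the noise to signal ratio and $\mu$ is the reliability ratio.

**Theorem 3.** *Assume Conditions A and B with $\lambda_+=\lambda_-=\lambda$. Then, uniformly in $x\in\mathbb R$,*
$$\sigma^2T_n(x)^2=\kappa\big[\log\{n^\rho f_0(x)\}\big]_++o(\log n).$$
*Moreover, for each $\epsilon>0$ there is $\gamma>0$ such that $\{x:f_0(x)\le n^{-\rho-\epsilon}\}\subset\mathcal B_n(\gamma)$ for large $n$.*

By (A2), $f_0$ can be replaced in the formula by any $f\in\mathcal F$. When $\lambda=0$, the bandwidth is $\sigma[\log\{nf(x)\}]^{-1/2}$ to first order. This is the classical bandwidth with $n$ replaced by a local sample size. When $\lambda>0$, the limiting free boundary is an ellipse. The bandwidth is then smaller than the classical one at the centre, and it becomes infinite well before the range of the unobserved $X_i$'s ends.

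**Corollary 1.** *Under the conditions of Theorem 3, let $x_n>0$ satisfy $f_0(x_n)=n^{-\alpha+o(1)}$ with $\alpha>0$. If $\alpha<\rho$, then*
$$R_n(x_n)\sim\frac{\pi^2L\sigma^2\mu(1+\mu)}{16(\rho-\alpha)\log n}.$$
*If $\alpha>\rho$, then $\liminf R_n(x_n)>0$. When $\lambda>0$, the minimax relative error for $\Pr(X>x_n)$ likewise tends to zero if $\alpha<\rho$, and stays bounded away from zero if $\alpha>\rho$.*

For $\lambda>0$ we have $\mu<\rho<1$. The largest $X_i$ lies where $f=n^{-1+o(1)}$, whereas the $X_i$ that produced the largest observation lies where $f=n^{-\mu+o(1)}$. Estimation is therefore possible beyond the second of these points, but not as far as the first.

### 4.2 Comparison with Laplace errors

**Proposition 1.** *Let $\mathcal F$ and $x_n$ be as in Corollary 1, with $\lambda>0$, but let $U$ have a known Laplace distribution. Then $R_n(x_n)\to0$ if $\alpha<1/2$, and $\liminf R_n(x_n)>0$ if $\alpha>1/2$.*

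The table compares the two thresholds. The first two noise levels are those used by Achilleos and Delaigle (2012).

| $\sigma^2\lambda$ | 0.10 | 0.25 | 1 | 2 |
|---|---|---|---|---|
| Normal errors | 0.939 | 0.866 | 0.658 | 0.535 |
| Laplace errors | 0.5 | 0.5 | 0.5 | 0.5 |

We have $\rho>1/2$ whenever $\sigma^2\lambda\le2.46$. Although normal errors give much slower rates at a fixed point, at these noise levels they allow consistent estimation further into a normal tail than Laplace errors do.

## 5 Conclusions

Under normal errors and Condition A, the optimal local bandwidth is given by an obstacle problem that depends on the tails of the density. The same problem gives the exact minimax relative error and identifies points where that error cannot tend to zero. For tails of equal curvature, estimation breaks down at the density level $n^{-\rho}$.

The results are first order in $\log n$, and they do not cover the transition zone between $\mathcal A_n(\gamma)$ and $\mathcal B_n(\gamma)$. We have not studied the selector in finite samples, where the constants in (2.1) would need calibration.

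## A Proofs

Throughout, $\sigma=1$, the positive constants $c$ and $C$ may change from line to line, and order symbols are uniform in $f$ and $x$.

For $P\in\mathcal P$ we have $0\le P\{a-P'(a)\}\le P(a)-P'(a)^2/2$. Hence $P'^2\le2P$ and $\sqrt P$ is 1-Lipschitz. Since $f_0$ is a density and $q''$ is bounded, $q$ is bounded below, and in the same way $q'^2\le2L(q-\inf q)$. Bounding $q(x+s)$ between its two quadratic Taylor bounds in the integral defining $g_0$ gives
$$P(w_x)=q(x)+q'(x)^2/2+O(1).\tag{A.1}$$

**Proof of Lemma 1.** *(a) Barriers.* Let $B(z)=\mu_0(t_0-|t|)_+^2/2$. Then $\Delta B\le\mu_0\le\Delta\Phi$ in the sense of distributions, and $B=1/2\ge\psi$ on $\mathbb R$. So $B$ is admissible, $V\le B$ and $H\le t_0$. If $P\ge1$ on $[a'-t_0,a'+t_0]$, then $\min\{1,\mu_0(a-a')^2\}/2$ is admissible, and so $H(a')=0$.

*Admissibility.* Let $v$ be admissible. The function $v-\mu_1|z-a'|^2/4$ is superharmonic, and $\psi$ is 1-Lipschitz. Apply the minimum principle in the upper or lower half disc with centre $a'$ and radius $s\le1$. The harmonic measure of the arc at $z$ is at most $C|z-a'|/s$, so
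$$v(z)\ge\psi(a')-s-\mu_1s^2/4-C|z-a'|/s.$$
Taking $s=|z-a'|^{1/2}$ gives $v(z)\ge\psi(a')-C|z-a'|^{1/2}$; for $|z-a'|\ge1$ this bound is trivial. The bound is continuous in $z$, so it passes to the lower semicontinuous regularisation $V_*$ of $V$. Also $\Phi-V_*$ is subharmonic, being a regularised supremum of subharmonic functions. Thus $V_*$ is admissible and $V=V_*$.

*Regularity.* Let $Z=\{a\in\mathbb R:P(a)\le1\}$. Poisson modification on small discs shows that $\Phi-V$ is harmonic on the open set $\{V>0\}\setminus Z$. A subharmonic function that lies below a $C^{1,1}$ obstacle, and is harmonic where it does not touch it, is locally $C^{1,1}$ (Caffarelli, 1998). Hence $V$ is continuously differentiable off $Z$.

Let $\Omega$ be bounded and open, with closure disjoint from $Z$. The maximum principle for $V-\mu_0|z-z_0|^2/4$ on $\Omega\cap\{V>0\}$ gives
$$z_0\in\Omega,\ V(z_0)>0\quad\Longrightarrow\quad V(z)>\mu_0|z-z_0|^2/4\ \text{ for some }z\in\partial\Omega.\tag{A.2}$$

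*Monotonicity.* By symmetry, $V$ is even in $t$. Fix $s>0$, and let $z'$ be the reflection of $z$ in the line $t=s$. Since $\Delta\Phi$ depends only on $a$, the function $\Phi(z)-V(z')$ is subharmonic. Replacing $V(z)$ by $\min\{V(z),V(z')\}$ on $t>s$ therefore gives an admissible function, so $V(z)\le V(z')$ there. Thus $V$ is nonincreasing in $t\ge0$. It follows that $\{V>0\}=\{|t|<H(a)\}$ and that $H$ is lower semicontinuous.

*Continuity of $H$.* The argument is of the type used for the dam problem (see Friedman, 1982). Suppose that $H(a_j)\ge t_2>t_1=H(a)$ along a sequence $a_j\to a$, say $a_j\downarrow a$. Choose $t_1<s_1<s_2<t_2$.

We claim that $H>s_1$ on some interval $(a,a+\epsilon)$. If not, after passing to a subsequence there are $a_j'>a_j$ with $a_j'\to a$ and $H(a_j')\le s_1$. Apply (A.2) with $z_0=a_j+is_2$ and $\Omega=(a,a_j')\times(s_1,t_0)$. The function $V$ vanishes on three sides of $\Omega$, and tends to zero uniformly on the bottom side. This contradicts (A.2) and proves the claim.

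For small $\delta>0$, the function $V(z)-V(z+i\delta)$ is then harmonic and nonnegative on $(a,a+\epsilon)\times(t_1,s_1-\delta)$. On the left side of this rectangle it vanishes together with its gradient, because $V$ attains its minimum there. By Hopf's lemma it vanishes identically. Now $\partial_tV$ is harmonic on the connected open set $\{a<a'<a+\epsilon,\ 0<t<H(a')\}$, so it vanishes on all of that set. This is impossible, since $V$ is positive on the set and zero at $t=H(a')$.

*(b)* The function $k=\cosh(da)\cos(dt)/\cosh(dR)$ is harmonic. On the rectangle $|a|\le R$, $|t|\le t_0$ it is nonnegative, and on the boundary it is at least $B$. Let $\tilde u=\max(u-\delta-k,\Phi-B)$ inside the rectangle and $\tilde u=\Phi-B$ outside. By the gluing lemma $\tilde u$ is subharmonic. Thus $\Phi-\tilde u$ is admissible, and $\tilde u\le\Phi-V$. This proves the claim for $|t|\le t_0$. For $|t|>t_0$ it holds because $V=0$.

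*(c)* On $\mathbb R$ we have $\Phi-\psi=-\max\{P,(1+P)/2\}$, which is 1-Lipschitz in $P$. Apply (b) to $\Phi_j-V_j$ in the problem for $P$, and to $\Phi-V$ in the problem for $P_j$. Letting $j\to\infty$ and then $R\to\infty$ shows that $V_j\to V$ locally uniformly.

If $0<t<H(a)$, it follows that $V_j(a_j+it)>0$ for large $j$. If $t>H(a)$, then by continuity of $H$, $V$ vanishes on a closed disc about $a+it$ that misses $\mathbb R$. Then (A.2), applied to $V_j$, gives $V_j(a_j+it)=0$ for large $j$. Hence $H_j(a_j)\to H(a)$. For the last assertion, use (A.2) on a small disc about $a$, which misses $\{P_j\le1\}$ for large $j$.

*(d)* If $H(0)>0$, then $P(0)\le(1+t_0)^2$ by (a). The set of $P\in\mathcal P$ satisfying this bound is compact for locally uniform convergence. A sequence of counterexamples with $c\to0$ would therefore have a convergent subsequence. This contradicts (c) together with the positivity and lower semicontinuity of the limit $V$ on $\{|t|<H(a)\}$. □

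**Proof of Lemma 2.** *Step 1: preliminary bounds.* Fix any $R$, and call $\{a:|a-w_x|\le R\sqrt N\}$ the window. By Lemma 1(a), $P<N$ at some point within $t_0\sqrt N$ of $w_x$. Hence $P=O(N)$ and $P'=O(\sqrt N)$ on the window. By (A.1), $q(x)=O(N)$ and $q'(x)=O(\sqrt N)$. It follows that $Q-q=o(N)$ on $[x-\sqrt N,x+\sqrt N]$. Since $(Q-q)'$ is $2L$-Lipschitz, Taylor's formula gives
$$Q(x)=q(x)+o(N),\qquad Q'(x)=q'(x)+o(\sqrt N).\tag{A.3}$$

Let $g_0\ge n^{-C}$ on the window. We have $f\le n^{o(1)}f_0$ where $q\le2CN$, and $f\le e^{-q/2}\le n^{-C}$ elsewhere. Therefore
$$g_F\le\mathcal E_{\mathcal F}\le n^{o(1)}g_0\quad\text{on the window}.\tag{A.4}$$

*Step 2: the real axis.* The function $D(z)=\int f_U(z-y)\,d(G-F)(y)$ is entire, and
$$|D(a+it)|\le e^{t^2/2}\{g_G(a)+g_F(a)\}.\tag{A.5}$$
Let $a$ be in the window. By (3.2), and (A.4) with $R+1$ in place of $R$, the primitive $\int_a^zD$ is at most $n^{o(1)}[\{g_0(a)/n\}^{1/2}+n^{-1}]$ in modulus on $[a-1,a+1]$. Here, rounding the endpoints to $n^{-1}\mathbb Z$ costs at most $2/n$.

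By (A.5), the primitive is bounded by a constant on $|z-a|\le3$. Its Taylor polynomial of degree $\lceil N\rceil$ at $a$ is therefore within $C/n$ of it on $[a-1,a+1]$. Bernstein's inequality for the derivative of this polynomial at $a$ gives
$$|D(a)|\le n^{o(1)}\big[\{g_0(a)/n\}^{1/2}+n^{-1}\big].\tag{A.6}$$
So far we have not used (3.3).

*Step 3: continuation.* By (3.3) and (A.4)–(A.6), for large $n$ we have $\log|D|\le\Phi+2\delta N$ when $a$ is in the window, and $\log|D|\le\Phi-\psi+2\delta N$ on the window itself. Write $T=T_n(x)$, and let $c_1$ be the constant of Lemma 1(d). Rescale about $w_x$ and apply Lemma 1(b) and (d). If $R$ is large and $\delta$ is small, we obtain
$$|D|\le n^{-c_1/2}e^\Phi\quad\text{for }|a-w_x|\le c_1\sqrt N,\ |t|\le(1-\eta)T.$$

Take $a=x-b$, which equals $w_x+o(\sqrt N)$ by (A.3). Consider the signed measure
$$\Xi(ds)=e^{-bs-s^2/2}\,d(G-F)(x+s)/f(x).$$
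Its Fourier transform satisfies $|\phi_\Xi(t)|=\sqrt{2\pi}\,e^{(b^2-t^2)/2}|D(a+it)|/f(x)$. By (A.1) and (A.3), $e^{b^2/2}g_0(a)/f(x)=n^{o(1)}$. Hence $|\phi_\Xi(t)|\le n^{3\delta}$ for all $t$, and $|\phi_\Xi(t)|\le n^{-c_1/3}$ for $|t|\le(1-\eta)T$.

*Step 4: localisation.* Let $\Xi_1(ds)=e^{-Ls^2/2}\Xi(ds)$. Then $\phi_{\Xi_1}$ is the convolution of $\phi_\Xi$ with the $N(0,L)$ density. For $|t|\le(1-2\eta)T$ and $\delta$ small enough,
$$|\phi_{\Xi_1}(t)|\le n^{-c_1/3}+2n^{3\delta-\eta^2\gamma^2/(2L)}\le n^{-c}.\tag{A.7}$$
Since $f(x+s)\le f(x)\exp\{-Q'(x)s+Ls^2/2\}$, the part of $\Xi_1$ coming from $F$ has bounded mass. By (A.7) at $t=0$, so does the positive measure coming from $G$. Thus $|\phi_{\Xi_1}|\le C$ everywhere.

The integral in the lemma equals $\int kk_1\,d\Xi_1$, where $k_1(s)=\chi_r(s)e^{(L+1)s^2/2}$. For every $j$, the Fourier transforms of $k_1(s)$ and $sk_1(s)$ are bounded by $C_jr(1+r|t|)^{-j}$, and $rT\ge\gamma N^{3/8}$. The transform of $K_h$ is bounded and supported in $|t|\le(1-3\eta)T$. So in both cases the transform of $kk_1$ has $L^1$ norm $O(\sqrt N)$, and its $L^1$ norm over $|t|>(1-2\eta)T$ is $O(N^{-2})$. Parseval's identity and (A.7) complete the proof. □

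**Proof of Lemma 3.** Let $z_0=w_x-i\tau$. Let $D_0$ be the convolution with $f_U$ of the function
$$y=x+s\ \mapsto\ f_0(y)e_x(s)e^{i\tau s}=f_0(x)\exp\{-q'(x)s-As^2/2+i\tau s\}.$$
Gaussian integration, with $q''\le M$ for the second line, gives
$$D_0(z)=Cf_0(x)\exp\Big\{-\frac{(z-x)^2}2+\frac{(z-z_0)^2}{2(1+A)}\Big\},$$
$$g_0(a)\ge cf_0(x)\exp\Big\{-\frac{(a-x)^2}2+\frac{(a-w_x)^2}{2(1+M)}\Big\}.$$
Since $A>M$, it follows that
$$|D_0(z)|\le C\exp\{\Phi(z)-c|z-z_0|^2\}.\tag{A.8}$$

*Step 1: an entire correction.* Let $\vartheta:\mathbb C\to[0,1]$ be smooth with bounded gradient, equal to 1 for $|z-z_0|\le\gamma\sqrt N/4$ and to 0 for $|z-z_0|\ge\gamma\sqrt N/2$. Put $\Lambda=1+|z-z_0|^2/N$. For fixed $\eta\in(0,1)$ and large $n$, the function
$$\Psi=(1-\eta)(\Phi-V_n)+(\eta\Phi-5\log\Lambda)$$
is subharmonic, because $\Delta\log\Lambda\le4/N$.

Theorem 4.4.2 of Hörmander (1990) states that, for subharmonic $\Psi$ and $\int|k|^2e^{-2\Psi}<\infty$, the equation $\bar\partial v=k$ has a solution with
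$$\int|v|^2e^{-2\Psi}(1+|z-z_0|^2)^{-2}\le\int|k|^2e^{-2\Psi}.$$
Take $k=D_0\bar\partial\vartheta$. On its support $V_n=0$, so (A.8) gives
$$\int|v|^2e^{-2\Phi+2(1-\eta)V_n}\Lambda^8\le n^{-c_1}\tag{A.9}$$
for large $n$, where $c_1\in(0,1)$ does not depend on $\eta$. Choose $\eta=c_1/2$. The functions $D=\vartheta D_0-v$ and $D_1=D-D_0=-(1-\vartheta)D_0-v$ are entire.

On a unit disc, $\Phi$ differs from an affine function by a bounded amount. The mean value inequality therefore gives, for every entire function $Y$,
$$|Y(z)|^2e^{-2\Phi(z)}\le C\int_{|z'-z|\le1}|Y|^2e^{-2\Phi}.\tag{A.10}$$
From (A.8)–(A.10) we obtain $|D_1|\le n^{-c}e^\Phi\Lambda^{-4}$.

*Step 2: inversion.* Define
$$\zeta(y)=(2\pi)^{-1/2}\int D_1(a+it)\,e^{(a+it-y)^2/2}\,dt,\qquad p_1(s)=(\zeta/f_0)(x+s).$$
By Cauchy's theorem the integral does not depend on $a$. Differentiate $\zeta/f_0$ with $a$ fixed, and then put $a=w_y$. The derivatives of order 0, 1 and 2 are given by the same integral, divided by $f_0(y)$, with the extra factors $1$, $-it$ and $1+q''(y)-t^2$, respectively. By (A.1), each is bounded by $Cn^{-c}\int(1+t^2)\Lambda^{-4}\,dt$. Since $|\tau|\le N$, this proves the bound on $p_1$, with a smaller $c$.

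Next,
$$f_U(a-y)\zeta(y)=(2\pi)^{-1}\int D_1(a+it)e^{-t^2/2}e^{it(a-y)}\,dt.$$
Fourier inversion gives $\zeta*f_U=D_1$ on $\mathbb R$. Hence $(pf_0)*f_U=D$.

*Step 3: size on the real axis.* By Lemma 1(a), $V_n(z)\ge\psi(a)-CN^{3/4}$ when $|z-a|\le1$. Also $g_0e^{-2\psi}\le1/n$ and $e^{2\eta\psi}\le n^\eta$. So (A.10) gives
$$\frac{|D(a)|^2}{g_0(a)}\le Cg_0(a)\int_{|z-a|\le1}|\vartheta D_0|^2e^{-2\Phi}+n^{-1+\eta+o(1)}\int_{|z-a|\le1}|v|^2e^{-2\Phi+2(1-\eta)V_n}.$$
By (A.9), the second term integrates over $a$ to at most $n^{-1-c}$. The first term vanishes unless $|a-z_0|\le\gamma\sqrt N$, which cannot happen if $|\tau|>\gamma\sqrt N$. When it does happen, $V_n(a)=0$, so $\psi(a)=0$ and $g_0(a)\le1/n$. By (A.8), the first term then integrates to at most $C/n$. □

**Proof of Theorem 2.** It suffices to prove the bounds with $1+\eta$ replaced by $1+C\eta$, for small $\eta$. Let $R$ and $\delta$ be as in Lemma 2.

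*Step 1: coverage.* For a fixed interval $I$, Chernoff's bound gives
$$\Pr\{|\hat\nu(I)^{1/2}-\nu_F(I)^{1/2}|>s\}\le2e^{-ns^2}.$$
Apply this with $s=N/(2\sqrt n)$ to the $O(n^2)$ intervals whose endpoints are quantiles of $W$ of orders $j/n$. Every interval lies between two of these whose probabilities differ by at most $4/n$. Hence $F$ satisfies the first constraint in (2.1) with probability $1-O(n^{-1})$. On this event every $G\in\mathcal C_n$ satisfies (3.2).

*Step 2: the envelope.* We show that, with probability $1-O(n^{-c})$, $F\in\mathcal C_n$ and every $G\in\mathcal C_n$ satisfies (3.3) for all $x\in\mathcal A_n(\gamma)$. In case (i) this follows from Step 1 and (A.4).

In case (ii), put $\ell_\pm=\lambda_\pm/(1+\lambda_\pm)$. Condition B gives $Q(y)=\lambda_\pm y^2/2+o(y^2)$ uniformly over $\mathcal F$. Gaussian integration then gives
$$-\log g_F(a)=\ell_\pm a^2/2+o(a^2)\quad\text{as }a\to\pm\infty,\tag{A.11}$$
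and the same holds for $P$. The bounds $\Pr(\max_i W_i>a)\le n\Pr(W>a)$ and $\Pr(\max_i W_i\le a)\le\exp\{-n\Pr(W>a)\}$, with their analogues for the minimum, show that $|\hat\ell_\pm-\ell_\pm|\le\epsilon/2$ with probability $1-O(n^{-c})$. On this event, (A.11) and $g_F\le1$ give $g_F\le\hat{\mathcal E}_\epsilon$ for large $n$.

Let $a$ be in the window, say $a\ge0$. If $\lambda_+>0$, then $a^2\le CN$ because $P(a)=O(N)$. Hence $\hat{\mathcal E}_\epsilon(a)\le n^{C\epsilon+o(1)}g_0(a)$, with $C$ independent of $\epsilon$. This gives (3.3) for small $\epsilon$.

If $\lambda_+=0$, we first note that
$$P'^2=o(P)\quad\text{and}\quad q'^2=o(q)\quad\text{at }+\infty.\tag{A.12}$$
Indeed, under $f_0$ the conditional density of $X$ given $W=a$, centred at its mode, tends to the standard normal density as $a\to\infty$, with a fixed Gaussian majorant. So $P''\to0$ and $P'(a)=o(a)$. For any $\epsilon'>0$ and large $a$, we then have $0\le P\{a-P'(a)/\epsilon'\}\le P(a)-P'(a)^2/(2\epsilon')$. The same argument applies to $q-\inf q$.

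If $a\le3R\sqrt N$, then $g_0(a)=n^{-o(1)}$ by (A.11), and (3.3) follows from $g_G\le1$. Otherwise the whole window lies beyond $R\sqrt N$. By (A.12), $P$ varies by $o(N)$ on the window, and $P<N$ at some point of it. Thus $1/n\le n^{o(1)}g_0(a)$, and (3.3) follows from (A.4) and (A.6).

The remaining steps are deterministic, and hold for all $x\in\mathcal A_n(\gamma)$ at once.

*Step 3: the slope.* Put $v_b(s)=f(x+s)e^{-bs}/f(x)$. For $b=-Q'(x)\pm Lr$ we have $|\log v_b(s)\pm Lrs|\le Ls^2/2$. It follows that
$$\mp\int s\chi_r(s)v_b(s)\,ds\ge cr^4=cN^{-1/2}.$$
By Lemma 2, the same signs are obtained when $F$ is replaced by $\hat G$. The function minimised by $\hat b(x)$ is convex, so $|\hat b(x)+Q'(x)|\le Lr$.

*Step 4: the bias.* Let $\Gamma$ have Fourier transform $\phi_\Gamma(t)=\{1-\phi_K(t)\}/t^2$. For $|t|<1$ we have $\phi_K(t)/t^2=\sum_{j\in\mathbb Z}(-1)^j(t+2j)^{-2}$. Using $t^{-2}=\int_0^\infty se^{-s|t|}\,ds$, we can write $\phi_\Gamma(t)=\int_0^\infty s\,m_s(t)\,ds$, where $m_s(t)=e^{-s}\cosh(st)/\cosh s$ for $|t|\le1$, and $m_s(t)=e^{-s|t|}$ otherwise. Fourier inversion of $m_s$ gives
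$$\Gamma(u)=\frac{\cos u}\pi\int_0^\infty\frac{s^2\,ds}{(s^2+u^2)\cosh s}.$$
Thus $|\Gamma(u)|\le C/(1+u^2)$, and $\Gamma$ has the sign of $\cos u$. The Fourier series of $\operatorname{sgn}\cos u$ now gives the classical value
$$\int|\Gamma|=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^3}=\frac{\pi^2}8.$$

Put $k=\chi_rv_{\hat b(x)}$, so that $k(0)=1$. By Step 3, $|k''|\le L+Cr^2$ on $[-r/2,r/2]$, and $|k''|\le Cr^{-2}$ elsewhere. Hence, for $h=O(N^{-1/2})$,
$$\Big|\frac{S(F;x,h)}{f(x)}-1\Big|=h^2\Big|\int\Gamma(u)k''(hu)\,du\Big|\le h^2\Big(\frac{\pi^2L}8+Cr^2+\frac{Ch}{r^3}\Big)=h^2\Big\{\frac{\pi^2L}8+o(1)\Big\}.\tag{A.13}$$

*Step 5: the selected bandwidth.* Let $h$ be the first grid point above $h_n(x)/(1-3\eta)$. Then $h^3\asymp N^{-3/2}$. By Lemma 2, $S^+-S^-=f(x)O(N^{-2})$, and by (A.13), $S^-=f(x)\{1+o(1)\}$. So $h$ meets the selection criterion, and $\hat h(x)\le h$. Finally,
$$\hat f(x)\le S\{F;x,\hat h(x)\}\le\{1+\hat h(x)^3\}\hat f(x),$$
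and the error bound follows from (A.13). □

**Proof of Theorem 1.** The upper bound in (i) follows from Theorem 2(i), since $h_n(x)^2\ge1/(t_0^2N)$.

*Lower bound in (i).* Fix a small $\eta>0$. Integrating twice a Fejér mean of $-\operatorname{sgn}\cos u$ gives a finite sum $J(u)=\sum_{j\ge1}c_j\cos ju$ with $|J''|\le1$ and $J(0)\ge\pi^2/8-\eta$.

Let $\tau=(1+2\eta)T_n(x)$. By Lemma 1(d), $V_n$ vanishes on discs of radius $c\sqrt N$ about the points $w_x-ij\tau$, and these discs miss $\mathbb R$. Apply Lemma 3 at each frequency $j\tau$, with a constant $A$ to be chosen, and take the real part of a linear combination. This gives a real function $p$ such that $p(x+s)-e_x(s)J(\tau s)$ and its first two derivatives are $O(n^{-c})$, and
$$\int\{(pf_0)*f_U\}^2/g_0=O(n^{-1-c}).\tag{A.14}$$
By the Cauchy–Schwarz inequality, $\int pf_0=o(n^{-1/2})$.

We next remove the curvature of $q$ near $x$. For $0<r_0<1/2$, let $k_0$ satisfy $k_0(0)=k_0'(0)=0$ and $k_0''(s)=q''(x+s)1\{|s|\le r_0\}$, and put $k=\chi k_0$. Then $|k|+|k'|+|k''-k_0''|\le Cr_0$, and $k=k_0$ on $[-1/2,1/2]$.

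With $\beta=(1-\eta)L\tau^{-2}$ and normalising constants $Z_\pm$, define
$$f_\pm(x+s)=f_0(x+s)\{e^{k(s)}\pm\beta p(x+s)\}/Z_\pm.$$
We have $e_x(s)\le\exp\{-(A-L)s^2/2\}$, and the first two derivatives of $e_x$ are bounded. Hence, uniformly in $s$,
$$(\log f_\pm)''(x+s)=-q''(x+s)+k''(s)\pm(1-\eta)Le^{-k(s)}e_x(s)J''(\tau s)+o(1).$$
For $|s|\le r_0$ the modulus is at most $(1-\eta)Le^{Cr_0}+o(1)$. For $|s|>r_0$ it is at most
$$L_0+Cr_0+L\exp\{Cr_0-(A-L)r_0^2/2\}+o(1).$$
Choose $r_0$ small and then $A$ large, so that both bounds are below $L$ for large $n$. Since also $|\log(f_\pm/f_0)|\le Cr_0+o(1)\le1$, we have $f_\pm\in\mathcal F$.

The densities $f_\pm*f_U$ are within constant factors of $g_0$, and $Z_+-Z_-=o(n^{-1/2})$. By (A.14) their chi-squared divergence is $o(1/n)$. So the total variation distance between the laws of the two samples tends to zero.

On the other hand, $f_+(x)/f_-(x)=1+2\beta J(0)\{1+o(1)\}$. For any value of an estimate, the two losses therefore sum to at least $2\beta J(0)\{1+o(1)\}$. Le Cam's two-point argument gives $R_n(x)\ge\beta J(0)\{1+o(1)\}$. Letting $\eta\to0$ proves (i).

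*(ii)* Apply Lemma 3 with $\tau=0$ and $A=L+1$, and put
$$f_\pm=f_0(1\pm\beta\operatorname{Re}p)/Z_\pm,\tag{A.15}$$
where $\beta>0$ is a small constant. Here $Z_\pm=1+O(\beta n^{-1/2})$. Since $p$ and its first two derivatives are bounded and $L>L_0$, we have $f_\pm\in\mathcal F$.

The chi-squared divergence between $f_+*f_U$ and $f_-*f_U$ is at most $C\beta^2/n$. For small $\beta$, the laws of the samples are then within total variation distance $1/2$. Since $f_+(x)/f_-(x)\to(1+\beta)/(1-\beta)$, the two-point argument proves (ii). □

**Proof of Theorem 3.** *The case $\lambda>0$.* By (A.11), $P(a\sqrt N)/N$ converges locally uniformly to $P_\infty(a)=(1-\mu)a^2/2$. We solve the problem for $P_\infty$ with $N=1$, where $\Delta\Phi=\mu$.

Define $\theta,c_*>0$ by $\cosh2\theta=1/\mu$ and $c_*^2=2\coth(2\theta)/\theta$. Use elliptic coordinates $z=c_*\cosh(\xi+i\varphi)$, $\xi\ge0$. Put $v=0$ for $\xi\ge\theta$, and for $\xi\le\theta$ put
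$$v=\frac{\mu c_*^2}8\Big[\cosh2\xi-\cosh2\theta+2(\theta-\xi)\sinh2\theta-\{\cosh2(\theta-\xi)-1\}\cos2\varphi\Big].$$
Then $v_{\xi\xi}+v_{\varphi\varphi}=\mu c_*^2(\cosh2\xi-\cos2\varphi)/2$, which means that $\Delta v=\mu$ for $0<\xi<\theta$. Both $v$ and its gradient vanish at $\xi=\theta$. Moreover,
$$-v_\xi=\frac{\mu c_*^2}4\{\sinh2\theta-\sinh2\xi-\sinh2(\theta-\xi)\cos2\varphi\}$$
is nonnegative, and is positive for $0<\xi<\theta$, by superadditivity of $\sinh$. So $v>0$ inside the ellipse $\xi=\theta$, and the singular part of $\Delta v$ on the focal segment $\xi=0$ is nonpositive. The foci are removable because $v$ is continuous. Hence $\Phi-v$ is subharmonic.

Substitution shows that $v=(1-P_\infty)/2$ on the focal segment. On the rest of the major axis,
$$v-\frac{1-P_\infty}2=\frac{\mu c_*^2}8(\sinh2\xi-2\xi)\sinh2\theta>0.$$
In particular $P_\infty>1$ at and beyond the vertices, and $v$ is admissible. If $\tilde v$ is any admissible function, then $\tilde v-v$ is superharmonic on $\{0<\xi<\theta\}$ and nonnegative off that set. By the minimum principle, $\tilde v\ge v$. Thus $V=v$, and
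$$H(a)^2=(c_*^2\sinh^2\theta-a^2\tanh^2\theta)_+.$$

We have $\kappa=\cosh^2(2\theta)/\cosh^2\theta$, $\rho=\tanh(2\theta)/(2\theta)$ and $\lambda=2\sinh^2\theta$. Therefore
$$H(y/\mu)^2=\kappa(\rho-\lambda y^2/2)_+.$$
For $x=y\sqrt N$ with $y$ bounded, $w_x/\sqrt N=y/\mu+o(1)$ and $q(x)/N=\lambda y^2/2+o(1)$. Both assertions now follow from Lemma 1(c) for bounded $y$, and from the last statement of Lemma 1(a) for large $|y|$.

*The case $\lambda=0$.* Now (A.12) holds in both tails. Hence $\sqrt P$ varies by $o(\sqrt N)$ on any interval of length $O(\sqrt N)$. Also, by (A.1), $P(w_x)\sim q(x)$ as $|x|\to\infty$.

If $q(x)\ge(1+\epsilon)N$, it follows that $P\ge N$ within distance $(t_0+1)\sqrt N$ of $w_x$. By Lemma 1(a), $x\in\mathcal B_n(1)$.

Along any sequence with $q(x_n)/N\to\alpha<\infty$, the functions $P(w_{x_n}+\cdot\sqrt N)/N$ converge to the constant $\alpha$. For that constant, put $H=(1-\alpha)_+^{1/2}$. The function $(H-|t|)_+^2/2$ is admissible, and it is minimal by the minimum principle in the strips $0<|t|<H$. Lemma 1(c) gives $T_n(x_n)^2/N\to(1-\alpha)_+$. Uniformity follows by passing to subsequences. □

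**Proof of Corollary 1.** The assertions about $R_n(x_n)$ follow from Theorems 1 and 3. Now let $\lambda>0$.

If $\alpha<\rho$, choose $\alpha'\in(\alpha,\rho)$ and put $x_n'=(2\alpha'N/\lambda)^{1/2}$. Uniformly over $\mathcal F$, we have $\Pr(X>x_n)=n^{-\alpha+o(1)}$ and $\Pr(X>x_n')=n^{-\alpha'+o(1)}$. By Theorems 2 and 3, $\int_{x_n}^{x_n'}\hat f$ estimates $\Pr(X>x_n)$ with vanishing relative error.

If $\alpha>\rho$, use the densities (A.15) at $x_n$. Under $f_0$, conditionally on $X>x_n$, the excess $X-x_n$ tends to zero in probability, because $q'\to\infty$. So the ratio of the two tail probabilities tends to $(1+\beta)/(1-\beta)$, and the two-point argument applies. □

**Proof of Proposition 1.** Let $f_U(u)=e^{-|u|/b}/(2b)$. Note that $x_n=O(\sqrt N)$.

Suppose that $\alpha<1/2$. Let $k$ be a smooth density with compact support, and let $k_h=h^{-1}k(\cdot/h)$ with $h=1/N$. The deconvolution kernel estimator $n^{-1}\sum_i(k_h-b^2k_h'')(x_n-W_i)$ has mean $k_h*f(x_n)$. This equals $f(x_n)\{1+o(1)\}$, because $Q'(x_n)=O(\sqrt N)$ as in (A.3). Its variance is $O(N^6/n)=o\{f(x_n)^2\}$.

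Suppose that $\alpha>1/2$. For a small constant $\beta$, the densities $f_\pm=f_0\{1\pm\beta\chi(\cdot-x_n)\}/Z_\pm$ belong to $\mathcal F$, and $\int\chi(y-x_n)f_0(y)\,dy=n^{-\alpha+o(1)}$. Since $e^{-|y|/b}\le f_U(w-y)/f_U(w)\le e^{|y|/b}$, we obtain
$$|(f_+-f_-)*f_U|\le n^{-\alpha+o(1)}\,f_-*f_U.$$
The chi-squared divergence is therefore $o(1/n)$, while $f_+(x_n)/f_-(x_n)\to(1+\beta)/(1-\beta)$. The two-point argument completes the proof. □
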